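# Weighted Triangulation of Causal Effects When Every Candidate Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted triangulation averages the effects reported by several causal models, favoring models whose testable implications nearly hold. Bhattacharya, Ocelli and Westling (2026) showed that its bias vanishes if some model is correct and testable and the diagnostics of the incorrect models are separated from zero. We obtain guarantees that need neither condition. We propose a smooth functional with signed weights and bound its bias by a product that sharpens their bound. We then prove that, with a continuous anchor variable and a generic treatment mechanism, the biases of backdoor, frontdoor and instrumental variable candidates are a common linear function of their diagnostics, whatever the hidden variable graph. Our functional therefore recovers the causal effect whenever zero lies in the affine hull of the diagnostics. This condition is observable, and it can hold when all candidates are biased in the same direction. We also derive root-$n$ inference and a finite-sample bound with no separation condition.

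## 1 Introduction

An observational study can usually be analyzed in several ways, such as by covariate adjustment, through a mediator, or with an instrument. Each analysis rests on assumptions that are open to doubt. *Triangulation* seeks a conclusion more credible than any one of them (Lawlor et al., 2016).

Bhattacharya, Ocelli and Westling (2026), henceforth BOW, made this quantitative. Each of $K$ models supplies a functional $\psi_k$, equal to the causal parameter $\theta$ if the model is correct, and a diagnostic $\beta_k$, whose vanishing certifies the model. A model with $\beta_k=0$ is *correct and testable*. BOW average the $\psi_k$ with weights proportional to $\delta_k=e^{-|\beta_k|^2/a^2}$. Their main theorem bounds the bias of this average $\psi$:

$$
|\psi-\theta|\le \frac{b_{\max}}{1+D_a},\qquad b_{\max}=\max_k|\psi_k-\theta|,\qquad D_a=\frac{\sum_{k\in\mathcal C}\delta_k}{\sum_{k\in\mathcal I}\delta_k}. \tag{1}
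$$

Here $\mathcal C$ and $\mathcal I$ index the correct and incorrect models. If some model is correct and testable, then $D_a\ge e^{\varepsilon^2/a^2}/|\mathcal I|$, where $\varepsilon=\min_{k\in\mathcal I}|\beta_k|$. The bound gives no protection when all models are wrong. It also deteriorates as $\varepsilon\to0$, a regime BOW leave open.

In this paper, we use the diagnostics to cancel bias. We regress the $\psi_k$ on the $\beta_k$ and report the fitted value at $\beta=0$. The main work is to show that this extrapolation is valid without knowing the graph.

**Contributions.** Theorem 1 sharpens (1) in BOW's own setting. When bias is linear in the diagnostics, it also gives a bound that involves neither $\varepsilon$ nor a correct model, and that is minimax optimal as the regularization vanishes. Theorem 3 proves that this linearity holds generically, with a continuous anchor or a discrete anchor meeting an observable rank condition. Together, these results weaken the hypothesis "some $\beta_k$ is zero" to "some affine combination of the $\beta_k$ is zero." Theorem 2 gives one estimator that is valid under either BOW's hypothesis or ours.

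**Related work.** Yang et al. (2026) give tests and confidence sets that need no diagnostics but still need a correct model. García Meixide and Ríos Insua (2026) allow all models to be wrong if there are many and their biases are independent and centered. Zhao (2026) bounds bias locally by test statistics near certain weak edges of linear Gaussian models. Sarfati and Vilfort (2026) use diagnostics to adjust a single estimator. Oster (2019) and Loh and Vansteelandt (2021) extrapolate across adjustment sets by assuming that unmeasured confounding resembles measured confounding.

Proximal inference cancels bias using proxies with known causal roles (Miao et al., 2018; Cui et al., 2024). Kummerfeld et al. (2024) and Xie et al. (2024) validate those roles with rank constraints in linear models. Theorem 3 assumes neither the roles nor a linear model. It extends the anchor idea of Entner et al. (2013) and Shah et al. (2022) from conditional independences to moment restrictions.

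Our functional is a ridge version of local linear regression (Fan, 1992). Similar signed weights appear in augmented synthetic controls (Ben-Michael et al., 2021), and our lower bound is an optimal recovery argument (Donoho, 1994).

## 2 Causal Graph Preliminaries

Consider a hidden variable causal DAG with independent errors, Euclidean variables, a binary treatment $A$ and a bounded outcome $Y$. The *anchor* $Z$ is an observed parent of $A$. Let $S$ collect the other parents of $A$, observed or not. Let $X$ collect the observed variables other than $Z$, including pre-treatment covariates $C$ and any mediators $M$. Write $X^j$ and $Y^j$ for the values under $\operatorname{do}(A=j)$.

We split the model into the *treatment mechanism* $\pi(z,s)=P(A=1\mid Z=z,S=s)$ and the *background*, which is the law of $(Z,S,X^0,X^1)$. Changing $\pi$ does not change the background. For bounded $f$, define

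$$
T_\pi f(Z)=\mathbb E_\pi[f(X)\mid Z]=\mathbb E\big[\pi(Z,S)f(X^1)+\{1-\pi(Z,S)\}f(X^0)\mid Z\big].
$$

Thus $T_1f=\mathbb E[f(X^1)\mid Z]$. For any function $t(z)$ with values in $[0,1]$,

$$
T_{\pi+t(1-\pi)}f=(1-t)\,T_\pi f+t\,T_1f. \tag{2}
$$

Let $\Pi$ be the set of measurable mechanisms bounded away from $0$ and $1$, with the supremum metric. It is open in a Banach space. Hence a *meagre* subset, meaning a countable union of nowhere dense sets, has dense complement.

Ordinary faithfulness is commonly justified by showing that its failures are Lebesgue null (Meek, 1995) or topologically negligible (Boeken et al., 2024). We use the same two standards, but only $\pi$ needs to be generic. The background may be unfaithful.

## 3 Motivating Scenarios

Take $\theta=\mathbb E[Y^1]$. The average causal effect is obtained by treating the two arms separately. Calculations for both scenarios are in Appendix E.

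**Scenario 1. What if every adjustment set is insufficient?** Let $U$ be a hidden fair coin, and let $C$ be a copy of $U$ flipped with probability $1/4$. Let $Z$ be independent of both and uniform on $[0,1]$. Suppose

$$
\pi(z,u)=\tfrac18+\tfrac z4+\tfrac u2,\qquad \mathbb E[Y^1\mid U,C,Z]=U.
$$

Then $\theta=1/2$. The empty adjustment set gives $\psi_1=3/4$, and adjusting for $C$ gives $\psi_2=7/10$. Every convex average therefore has bias at least $1/5$. However, the diagnostics of Section 5 satisfy $5\beta_2-4\beta_1=0$, and the same weights give $5\psi_2-4\psi_1=\theta$.

**Scenario 2. What if both adjustment and the instrument fail?** Suppose there are no covariates, $S=U$ has mean zero, and $Z$ is independent of $(U,Y^0,Y^1)$. Let $\mathbb E[Y^j\mid U]=m_j+\gamma_jU$ with $\gamma_0\ne0$, a one-factor model in the spirit of Aakvik et al. (2005). Confounding invalidates the unadjusted mean. If $\gamma_1\ne\gamma_0$, effect heterogeneity invalidates the instrumental variable (IV) model.

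Dichotomize $Z$ at two cutoffs that give different Wald ratios. An affine combination of these two IV candidates and the unadjusted mean then has zero diagnostic and equals $\theta$.

In both scenarios the weights can be found from the observed law. The question is whether an analyst who does not know the graph can trust them.

## 4 Triangulation With Signed Weights

In this section the causal parameter and the candidate models are arbitrary. The diagnostics lie in a separable Hilbert space $\mathcal H$, and BOW's setting is $\mathcal H=\mathbb R$. As in their setting, we assume that $\beta_k=0$ implies $\psi_k=\theta$. Write

$$
b_k=\psi_k-\theta,\quad \mathcal T=\{k:\beta_k=0\},\quad \mathcal W=\Big\{w\in\mathbb R^K:\sum_kw_k=1\Big\},\quad Bw=\sum_kw_k\beta_k.
$$

Let $\rho=\min_{w\in\mathcal W}\|Bw\|$ be the distance from zero to the affine hull of the diagnostics. A correct and testable model makes $\rho=0$. Section 3 shows that the converse is false.

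We say that *bias is linear with constant $L$* if some $q\in\mathcal H$ satisfies

$$
\|q\|\le L\qquad\text{and}\qquad \psi_k-\theta=\langle q,\beta_k\rangle\quad\text{for all }k. \tag{3}
$$

Section 5 derives (3) from the causal model. Our method never uses the values of $q$ or $L$.

### 4.1 Triangulation functional

For $a\in(0,\infty]$ and $\lambda>0$, set $\delta_k=e^{-\|\beta_k\|^2/a^2}$. We define $\psi^\star$ as the intercept $c$ that solves

$$
\min_{c\in\mathbb R,\ q\in\mathcal H}\ \sum_k\delta_k\big(\psi_k-c-\langle q,\beta_k\rangle\big)^2+\lambda\|q\|^2. \tag{4}
$$

BOW's functional is the limit $\lambda\to\infty$. Let $G$ be the Gram matrix of the diagnostics, and put

$$
Q=\{\operatorname{diag}(\delta)^{-1}+G/\lambda\}^{-1},\qquad \|v\|_Q^2=v^\top Qv.
$$

**Lemma 1.** *For any positive numbers $\delta_k$ and any $v\in\mathbb R^K$,*

$$
\|v\|_Q^2=\min_{q}\ \sum_k\delta_k(v_k-\langle q,\beta_k\rangle)^2+\lambda\|q\|^2. \tag{5}
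$$

*Moreover, $\psi^\star=\sum_kw_k^\star\psi_k$, where $w^\star=Q\mathbf 1/(\mathbf 1^\top Q\mathbf 1)$ is the minimizer over $\mathcal W$ of*

$$
J(w)=\|Bw\|^2+\lambda\sum_kw_k^2/\delta_k.
$$

In particular, $\psi^\star$ is a smooth function of the $\psi_k$ and $\beta_k$, and it involves no model selection.

**Theorem 1.** *Let $u_k=\mathbb I(\beta_k\ne0)$. For all $a$ and $\lambda$,*

$$
|\psi^\star-\theta|\le\frac{\|u\|_Q\,\|b\|_Q}{|\mathcal T|+\|u\|_Q^2}. \tag{6}
$$

*(i) Suppose $\mathcal T$ and $\mathcal I$ are nonempty. Then $|\psi^\star-\theta|\le\frac12b_{\max}\sqrt{|\mathcal I|/|\mathcal T|}\;e^{-\varepsilon^2/(2a^2)}$. If also $\mathcal T=\mathcal C$ and $D_a\ge1$, then*

$$
|\psi^\star-\theta|\le\frac{b_\lambda}{1+D_a},\qquad\text{where}\quad b_\lambda=\frac{\|b\|_Q}{(\sum_{k\in\mathcal I}\delta_k)^{1/2}}\le b_{\max}. \tag{7}
$$

*(ii) Suppose (3) holds. Whether or not any model is correct,*

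$$
|\psi^\star-\theta|\le L\min_{w\in\mathcal W}\Big(\|Bw\|^2+\lambda\sum_kw_k^2/\delta_k\Big)^{1/2}. \tag{8}
$$

*For each $a$, the right side tends to $L\rho$ as $\lambda\to0$. In particular, $\psi^\star\to\theta$ if $\rho=0$. If $\mathcal T\neq\emptyset$, then $|\psi^\star-\theta|\le L\sqrt\lambda/2$ for all $a$, $\varepsilon$ and $K$.*

*(iii) Fix any diagnostics. Every function of $(\psi_k,\beta_k)_{k\le K}$ has error at least $L\rho$ at some $(\theta,\psi_1,\dots,\psi_K)$ satisfying (3).*

Lemma 1 and Theorem 1 are proved in Appendix A.

Part (i) does not use linearity. The condition $D_a\ge1$ says that (1) at least halves the maximal bias. In that range, (7) keeps BOW's denominator and shrinks their numerator. By (5), $b_\lambda$ measures only what remains of the biases after a penalized linear fit on the diagnostics.

The first bound in (i) also allows correct models that are untestable. At bandwidth $a/\sqrt2$, it is no larger than BOW's explicit bound $b_{\max}/(1+e^{\varepsilon^2/a^2}/|\mathcal I|)$ whenever the latter is at most $b_{\max}/2$.

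Parts (ii) and (iii) show that $\rho=0$ is exactly the condition under which the candidates and (3) determine $\theta$.

### 4.2 Inference procedure

Given estimators $\psi_{k,n}$ and $\beta_{k,n}$, and kernel values $\delta_{k,n}\in(0,1]$, let $(\psi_n^\star,q_n)$ solve the empirical version of (4). Define $w_n$, $B_n$ and $J_n$ accordingly, and set

$$
\eta_n^2=\sum_k\big\{(\psi_{k,n}-\psi_k)^2+\|\beta_{k,n}-\beta_k\|^2\big\}.
$$

Our default tuning is

$$
a=n^{-1/3},\qquad\lambda=\frac{\log n}{n},\qquad\delta_{k,n}\propto e^{-\|\beta_{k,n}\|^2/a^2}+n^{-2},\quad \max_k\delta_{k,n}=1. \tag{9}
$$

**Theorem 2.** *(i) Suppose (3) holds. For any tuning, any sample and any $w\in\mathcal W$,*

$$
|\psi_n^\star-\theta|\le(1+L)\Big(1+\frac{\eta_n}{\sqrt\lambda}\Big)\Big\{\|Bw\|+(\eta_n+\sqrt\lambda)\Big(\sum_k\frac{w_k^2}{\delta_{k,n}}\Big)^{1/2}\Big\}.
$$

*(ii) Fix $P$ and $K$, let the data $O_1,\dots,O_n$ be IID, and use (9). Suppose the estimators are asymptotically linear, with centered, square-integrable influence functions $\phi_{\psi_k}$ and $\phi_{\beta_k}$. Then $\|B_nw_n\|\to_p\rho$. Suppose further that one of the following holds.*

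- *(a) $\mathcal T\ne\emptyset$. In this case let $w^0$ be uniform on $\mathcal T$, and let $q^0=0$.*
- *(b) $\mathcal T=\emptyset$, $\rho=0$, and (3) holds. In this case let $w^0$ be the shortest $w\in\mathcal W$ with $Bw=0$, and let $q^0$ be the shortest $q$ satisfying (3).*

*Then $(w_n,q_n)\to_p(w^0,q^0)$, and*

$$
\psi_n^\star-\theta=\frac1n\sum_{i=1}^n\sum_kw_k^0\big\{\phi_{\psi_k}(O_i)-\langle q^0,\phi_{\beta_k}(O_i)\rangle\big\}+o_p(n^{-1/2}).
$$

The proof is in Appendix B. Case (a) does not use linearity, and its influence function is the equally weighted one that BOW obtain. The protection in case (b) therefore costs no asymptotic variance in their setting.

> **Inference procedure**
>
> 1. Estimate each $\psi_k$ and $\beta_k$, and solve (4) with the tuning (9).
> 2. Report $\|B_nw_n\|$ as an estimate of $\rho$.
> 3. Let $\sigma_n^2$ be the sample variance of $\sum_kw_{k,n}\{\phi_{\psi_k,n}-\langle q_n,\phi_{\beta_k,n}\rangle\}$, using estimated influence functions. Report $\psi_n^\star\pm z_{1-\alpha/2}\,\sigma_n/\sqrt n$.

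Suppose the estimated influence functions are consistent in empirical mean square and the limiting variance is positive. By Slutsky's theorem, the interval then has asymptotic coverage $1-\alpha$ for $\theta$ in both cases. The analyst need not know which case holds.

### 4.3 Tuning when the separation shrinks

With $\delta_{k,n}=1$ and $\lambda=1/n$, Theorem 2(i) gives

$$
|\psi_n^\star-\theta|\le(1+L)(1+\sqrt n\,\eta_n)^2\min_{w\in\mathcal W}\big\{\|Bw\|+\|w\|/\sqrt n\big\}.
$$

Consider a class of laws on which $L$ is bounded, $\sqrt n\,\eta_n$ is uniformly tight, and $Bw=0$ has a solution in $\mathcal W$ of bounded norm. The error is $O_p(n^{-1/2})$ uniformly over this class, however fast $\varepsilon$ shrinks.

For comparison, take $K=2$, $\beta_1=0$, $\beta_2=a$ and $b_2=La$. BOW's functional then has bias $La/(1+e)$. This is of order $n^{-1/3}$ at the bandwidth used in their experiments.

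## 5 Applying the Procedure Without Knowing the Graph

### 5.1 Backdoor, frontdoor and IV candidates

Return to the setting of Section 2, with $\theta=\mathbb E[Y^1]$. We describe a candidate by a bounded *residual* $r_k(X)$, which may depend on the observed law, such that

$$
r_k(X)=Y-h_k(C)\ \text{ when }A=1,\qquad \psi_k=\mathbb E[h_k(C)].
$$

Since treatment does not affect $C$, every candidate satisfies

$$
\mathbb E[r_k(X^1)]=\theta-\psi_k. \tag{10}
$$

The three types of model that BOW consider have this form.

| Model | $r_k$ | $h_k$ |
|---|---|---|
| Backdoor, $W\subseteq C$ | $A(Y-h_k)$ | $\mathbb E[Y\mid A=1,W]$ |
| Frontdoor | $RY-h_k$ | $\mathbb E[RY\mid C]$ |
| IV, with Wald ratio $\tau$ | $Y+\tau(1-A)-h_k$ | $\mathbb E[Y+\tau(1-A)\mid C]$ |

Here $R=p(M\mid A=1,C)/p(M\mid A,C)$ is assumed bounded. We use the diagnostic

$$
\beta_k=\mathbb E[r_k(X)\varphi(Z)].
$$

The map $\varphi$ is bounded and $\mathcal H$-valued, and $\mathbb E[g(Z)\varphi(Z)]=0$ must force $g(Z)=0$ almost surely for bounded $g$. For a discrete anchor, take the vector of level indicators. For a continuous anchor in $[0,1]$, take $\varphi(z)=\mathbb I(z\le\cdot)\in L^2[0,1]$, as in Stute (1997).

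Each of the following conditions gives $\mathbb E[r_k\mid Z]=0$ by iterated expectations, and hence $\beta_k=0$:

- *Backdoor:* $Y\perp\!\!\!\perp Z\mid A,W$.
- *Frontdoor:* $M\perp\!\!\!\perp Z\mid A,C$, together with the Verma constraint that $\sum_jP(A=j\mid Z,C)\,\mathbb E[Y\mid m,A=j,Z,C]$ is free of $Z$.
- *IV:* $Y^1\perp\!\!\!\perp Z\mid C$ and $\mathbb E[Y^1-Y^0\mid Z,S,C]=\tau$.

### 5.2 Bias is generically linear

We treat unrestricted residuals, and also residuals in a fixed finite-dimensional space $\mathcal F$ of bounded functions. If $C$ and $M$ take finitely many values, the space $\mathcal F=\{g_1(C,A,M)+g_2(C,A,M)Y\}$ contains all the residuals above.

For a vector $F$ listing a basis of $\mathcal F$, define the observable quantities

$$
v_\pi(Z)=\mathbb E_\pi[F(X)\mid Z],\qquad H(\pi)=\mathbb E[v_\pi v_\pi^\top].
$$

Call $\pi$ *rank faithful* if it maximizes $\operatorname{rank}H$ over $\Pi$. This is an analogue of rank faithfulness in linear models (Spirtes, 2013), imposed on the treatment mechanism only.

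Call the anchor *redundant* if its range has a finite measurable partition $\{E_j\}$ such that every matrix $\mathbb E[v_\pi v_\pi^\top\mathbb I(Z\notin E_j)]$ has the same rank as $H(\pi)$. For a finite anchor, this says that each $v_\pi(z)$ is a linear combination of the vectors at the other levels.

**Theorem 3.** *Fix any hidden variable DAG and background as in Section 2.*

*(i) Suppose $Z$ has no atoms and, for $j=0,1$, the law of $(Z,X^j)$ is absolutely continuous with respect to the product of its marginals. There is a meagre set $N\subset\Pi$ such that, for $\pi\notin N$, every finite list of candidates satisfies (3) for some finite $L$.*

*(ii) If $\pi$ is rank faithful and the anchor is redundant, the same conclusion holds for every finite list with residuals in $\mathcal F$. An anchor without atoms is always redundant.*

*(iii) Rank faithful mechanisms form an open dense subset of $\Pi$. Let $\xi_1,\xi_2,\dots$ be bounded functions with dense span in $L^2(P_{Z,S})$. For all sufficiently large $m$, the mechanism $\operatorname{expit}(\sum_{j\le m}\gamma_j\xi_j)$ is rank faithful for Lebesgue almost every $\gamma\in\mathbb R^m$.*

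*Under (i) or (ii), $\rho=0$ implies $\lim_{\lambda\to0}\psi^\star=\theta$ at every bandwidth, even if all candidates are incorrect.*

The proof is in Appendix C. It shows that, for such mechanisms,

$$
\mathbb E_\pi[f(X)\mid Z]=0\quad\Longrightarrow\quad\mathbb E[f(X^1)]=0 \tag{11}
$$

for all admissible $f$ at once. Simultaneity matters because the residuals and the weights both depend on $\pi$.

No exclusion restriction is assumed. The anchor may affect $Y$ directly or share hidden causes with it. Such edges can make $\rho$ positive, but generically they cannot produce a combination with zero diagnostic and nonzero bias.

Redundancy cannot be dropped from (ii). Appendix E gives a rank faithful counterexample with a binary anchor.

Property (11) also gives a bound for BOW's original weights that does not involve $\varepsilon$.

**Proposition 1.** *Under Theorem 3(i), fix $\pi\notin N$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$, not depending on the candidates, such that every finite list with $|r_k|\le1$ satisfies*

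$$
|\psi-\theta|\le\omega\Big(\sqrt{\min_k\|\beta_k\|^2+a^2\log K}\Big).
$$

### 5.3 Adjustment sets that share a confounder

The next result gives a family in which $\rho=0$ and $L$ is controlled. Its second part is the treatment bridge construction of Cui et al. (2024).

**Proposition 2.** *Suppose $S$ takes $m$ values, each with positive probability, and $Z\perp\!\!\!\perp X^1\mid S$. For backdoor candidates, define $d_k(s)=\mathbb E[r_k(X^1)\mid S=s]$.*

*(i) If $m$ of the vectors $d_k\in\mathbb R^m$ are affinely independent, then $\rho=0$.*

*(ii) If the vectors $g_s=\mathbb E[A\varphi(Z)\mid S=s]$ are linearly independent, then (3) holds with $L$ determined by the law of $(Z,S,A)$ alone.*

Both propositions are proved in Appendix D. For binary $S$, any two adjustment sets with $d_1\ne d_2$ suffice. Hence $\rho=0$ persists on an open set of mechanisms around Scenario 1, with both models wrong. By part (ii), changes to the rest of the model within this family can drive $\varepsilon$ to zero without increasing $L$.

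## 6 Discussion and Conclusion

We have shown that triangulation does not need a correct candidate. With a rich enough anchor and a generic treatment mechanism, any affine combination that cancels the diagnostics also cancels the bias. A shared source of bias can therefore help, because it makes the diagnostics linearly dependent.

The results have limits. Our genericity conditions differ from ordinary faithfulness, and they cannot be verified from data. For unrestricted residuals, genericity is topological and refers to all measurable mechanisms. Our statement for smooth parametric mechanisms needs finite-dimensional residuals. Residuals may not depend on $Z$, so Section 5 does not cover frontdoor functionals that adjust for the anchor.

The constant $L$ can be large, and the Wald intervals are valid pointwise. Some restriction on uniformity is unavoidable under hidden confounding (Robins et al., 2003). We have not studied the tuning (9) in simulations. Choosing the weights in Theorem 2 for efficiency is a natural next step.

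## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Put $y=Qv$ and $q=By/\lambda$. From $Q^{-1}y=v$ we get $v_k-\langle q,\beta_k\rangle=y_k/\delta_k$. Hence $\sum_k\delta_k(v_k-\langle q,\beta_k\rangle)\beta_k=\lambda q$, which is the first-order condition of the convex problem (5). The minimum is

$$
\sum_ky_k^2/\delta_k+y^\top Gy/\lambda=y^\top Q^{-1}y=v^\top Qv.
$$

Minimizing (4) over $q$ therefore leaves $\|(\psi_k-c)_k\|_Q^2$, which is minimized at $c=\sum_kw^\star_k\psi_k$. Finally, $J(w)=\lambda w^\top Q^{-1}w$ is strictly convex, and its gradient at $w^\star$ is proportional to $\mathbf 1$. So $w^\star$ is its minimizer on $\mathcal W$. ∎

**Theorem 1.** For $k\in\mathcal T$, we have $\delta_k=1$ and row $k$ of $G$ is zero. Thus $Q$ is block diagonal, with an identity block on $\mathcal T$. Since $b$ vanishes on $\mathcal T$,

$$
\psi^\star-\theta=\frac{\mathbf 1^\top Qb}{\mathbf 1^\top Q\mathbf 1}=\frac{u^\top Qb}{|\mathcal T|+\|u\|_Q^2}.
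$$

The Cauchy–Schwarz inequality gives (6).

*(i)* Let $t=|\mathcal T|$ and $\Delta=\sum_{k\in\mathcal I}\delta_k$. The function $x\mapsto x/(t+x^2)$ increases on $[0,\sqrt t]$ and has maximum $1/(2\sqrt t)$. So (6) implies

$$
|\psi^\star-\theta|\le\|b\|_Q/(2\sqrt t). \tag{12}
$$

Taking $q=0$ in (5) gives $\|b\|_Q^2\le b_{\max}^2\Delta\le b_{\max}^2|\mathcal I|e^{-\varepsilon^2/a^2}$. This proves the first bound and $b_\lambda\le b_{\max}$.

If $\mathcal T=\mathcal C$, then $D_a=t/\Delta$, and taking $q=0$ also gives $\|u\|_Q^2\le\Delta$. When $D_a\ge1$ we have $\Delta\le t$. By monotonicity, (6) is then at most $\sqrt\Delta\,\|b\|_Q/(t+\Delta)=b_\lambda/(1+D_a)$.

*(ii)* By (3), $|\psi^\star-\theta|=|\langle q,Bw^\star\rangle|\le L\,J(w^\star)^{1/2}$, which is (8). We have $J\ge\rho^2$ on $\mathcal W$, and evaluating $J$ at a minimizer of $\|Bw\|$ shows that $\min J\to\rho^2$ as $\lambda\to0$. Substituting the slope from (3) into (5) gives $\|b\|_Q\le L\sqrt\lambda$. The last claim follows from (12), which needs only $t\ge1$.

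*(iii)* Assume $\rho>0$, and let $g$ be the point of the affine hull nearest to zero. Then $\langle g,\beta_k-g\rangle=0$, so $\langle g,\beta_k\rangle=\rho^2$ for all $k$. Set every $\psi_k=0$. Both $\theta=L\rho$ and $\theta=-L\rho$ satisfy (3), with $q=-Lg/\rho$ and $q=Lg/\rho$ respectively. Any reported value is at distance at least $L\rho$ from one of them. ∎

## B Proof of Theorem 2

Under (3),

$$
\psi_n^\star-\theta=\sum_kw_{k,n}\big\{\psi_{k,n}-\psi_k-\langle q,\beta_{k,n}-\beta_k\rangle\big\}+\langle q,B_nw_n\rangle. \tag{13}
$$

Whether or not (3) holds, $\delta_{k,n}\le1$ implies that every $w\in\mathcal W$ satisfies

$$
\|B_nw_n\|^2+\lambda\|w_n\|^2\le J_n(w_n)\le J_n(w). \tag{14}
$$

**Part (i).** By (13) and (14),

$$
|\psi_n^\star-\theta|\le(1+L)\eta_n\|w_n\|+L\|B_nw_n\|\le(1+L)(1+\eta_n/\sqrt\lambda)\,J_n(w)^{1/2}.
$$

Now use $\|B_nw\|\le\|Bw\|+\eta_n\|w\|$ and $\|w\|^2\le\sum_kw_k^2/\delta_{k,n}$.

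**Part (ii).** Asymptotic linearity gives $\eta_n^2=O_p(1/n)=o_p(\lambda)$. The kernel values behave as follows.

- If $\mathcal T\ne\emptyset$, then $\delta_{k,n}\to_p1$ on $\mathcal T$, and $\delta_{k,n}=O_p(n^{-2})$ off $\mathcal T$.
- If $\mathcal T=\emptyset$, every exponential term in (9) is $o_p(n^{-2})$, so $\delta_{k,n}\to_p1$ for all $k$.

Choose $w\in\mathcal W$ attaining $\rho$, supported on $\mathcal T$ if that set is nonempty. Then $J_n(w)=\rho^2+o_p(1)$. By (14), $\|B_nw_n\|\le\rho+o_p(1)$ and $\|w_n\|=O_p(\lambda^{-1/2})$. Also $\|B_nw_n\|\ge\rho-\eta_n\|w_n\|=\rho-o_p(1)$. This proves the first claim.

In cases (a) and (b) we have $Bw^0=0$. Hence

$$
J_n(w_n)/\lambda\le J_n(w^0)/\lambda=\|w^0\|^2+o_p(1). \tag{15}
$$

In particular, $\|w_n\|^2\le\|w^0\|^2+o_p(1)$ and $\|B_nw_n\|=O_p(\sqrt\lambda)$.

*Case (a).* By (15), $w_{k,n}^2/\delta_{k,n}=O_p(1)$, so $w_{k,n}=O_p(1/n)$ off $\mathcal T$. Therefore $w_n^\top w^0\to_p1/|\mathcal T|=\|w^0\|^2$. Together with the norm bound, this gives $w_n\to_pw^0$. Since $b$ vanishes on $\mathcal T$,

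$$
\psi_n^\star-\theta=\sum_kw_{k,n}(\psi_{k,n}-\psi_k)+O_p(1/n),
$$

and the expansion follows. The empirical criterion (4) at $(\theta,0)$ is $O_p(1/n)$. Hence $\lambda\|q_n\|^2=O_p(1/n)$, and $q_n\to_p0$.

*Case (b).* We have $w_n\in\mathcal W$, $Bw_n\to_p0$ and $\|w_n\|\le\|w^0\|+o_p(1)$. Compactness and the uniqueness of the shortest solution give $w_n\to_pw^0$.

The shortest slope lies in the span of the diagnostics, so $q^0=Bv$ for some $v$. Subtracting a multiple of $w^0$, we may assume $\sum_kv_k=0$. Stationarity of $J_n$ in the direction $v$ gives

$$
\langle B_nv,B_nw_n\rangle=-\lambda\sum_kv_kw_{k,n}/\delta_{k,n}=O_p(\lambda).
$$

Consequently,

$$
|\langle q^0,B_nw_n\rangle|\le O_p(\lambda)+\eta_n\|v\|\,\|B_nw_n\|=o_p(n^{-1/2}).
$$

The expansion now follows from (13).

Finally, the empirical criterion (4) at $(\theta,q^0)$ is $\lambda\{\|q^0\|^2+o_p(1)\}$. So $\|q_n\|^2\le\|q^0\|^2+o_p(1)$, and the fitted residuals tend to zero. Since $\psi_n^\star\to_p\theta$, we obtain $\langle q_n,\beta_k\rangle\to_pb_k=\langle q^0,\beta_k\rangle$ for each $k$. Because $q^0=Bv$, this gives $\langle q_n,q^0\rangle\to_p\|q^0\|^2$, and hence $q_n\to_pq^0$. ∎

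## C Proof of Theorem 3

**Reduction to (11).** Suppose (11) holds on a linear space containing the residuals. Let $w\in\mathbb R^K$ satisfy $Bw=0$, and put $f=\sum_kw_kr_k$. Then $\mathbb E[T_\pi f(Z)\varphi(Z)]=0$, so $T_\pi f=0$. By (10) and (11), $\sum_kw_kb_k=0$. Thus

$$
b\in(\ker B)^\perp=(\ker G)^\perp=\operatorname{range}G.
$$

Writing $b=Gv$ gives (3) with $q=Bv$. The final assertion of the theorem then follows from Theorem 1(ii).

**Part (i).** Let $\nu$ be the average of the laws of $X^0$ and $X^1$. Under any mechanism, including $\pi\equiv1$, the law of $(Z,X)$ is dominated by the sum of the laws of $(Z,X^0)$ and $(Z,X^1)$. It therefore has a density $\kappa_\pi$ with respect to $P_Z\otimes\nu$, and

$$
T_\pi f(z)=\int f(x)\kappa_\pi(z,x)\,\nu(dx),\qquad \kappa_\pi(z,\cdot)\in L^1(\nu)\ \text{ for almost every }z.
$$

Since $L^1(\nu)$ is separable, the unit ball of $L^\infty(\nu)$ is weak-star sequentially compact. Weak-star convergence of $f_n$ gives almost everywhere convergence of $T_\pi f_n$. Bounded convergence then yields the following fact.

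> **(C)** Every sequence with $|f_n|\le1$ has a subsequence and a limit $f$, with $|f|\le1$, along which $T_\pi f_n\to T_\pi f$ in $L^2(P_Z)$ for each $\pi\in\Pi\cup\{1\}$.

Let $N_m$ be the set of $\pi\in\Pi$ that have a *witness*: a function $f$ with $|f|\le1$, $T_\pi f=0$ and $|\mathbb E\,T_1f|\ge1/m$. By scaling, (11) holds for all bounded $f$ whenever $\pi\notin N=\bigcup_mN_m$. It suffices to show that each $N_m$ is closed and has empty interior.

*Closedness.* Let $\pi_n\to\pi$ in $\Pi$, with witnesses $f_n$. Then

$$
|T_\pi f_n|=|T_\pi f_n-T_{\pi_n}f_n|\le2\|\pi-\pi_n\|_\infty\to0.
$$

The limit supplied by (C) is therefore a witness for $\pi$.

*Empty interior.* Suppose $N_m$ contains a ball around $\pi$. As $Z$ has no atoms, there are functions $e_n$ such that $e_1(Z),e_2(Z),\dots$ are independent fair coins in $\{0,1\}$. The variables $2e_n-1$ are orthonormal, so $\mathbb E[e_ng]\to\frac12\mathbb E[g]$ for every bounded $g(Z)$.

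For a small fixed $t\in(0,1)$, all the mechanisms $\pi_n=\pi+te_n(1-\pi)$ lie in the ball. By (2), their witnesses satisfy

$$
T_\pi f_n+te_n(T_1f_n-T_\pi f_n)=0.
$$

Pass to a subsequence and limit $f$ as in (C), and put $g=T_\pi f$ and $g_1=T_1f$. Then $\mathbb E[\{g+te_n(g_1-g)\}^2]\to0$. Since $e_n$ is binary, this expectation equals

$$
\mathbb E[(1-e_n)g^2]+\mathbb E[e_n\{(1-t)g+tg_1\}^2],
$$

which converges to $\tfrac12\mathbb E[g^2]+\tfrac12\mathbb E[\{(1-t)g+tg_1\}^2]$. Hence $g=g_1=0$, contradicting $|\mathbb E\,g_1|\ge1/m$.

**Part (ii).** Let $d$ be the maximal rank. Fix a cell $E_j$ of the partition, and define

$$
H_j=\mathbb E[v_\pi v_\pi^\top\mathbb I(Z\notin E_j)],\qquad \pi'=\pi+\tfrac12\mathbb I(z\in E_j)(1-\pi)\in\Pi.
$$

By (2), $v_{\pi'}=v_\pi$ outside $E_j$. So $H_j\preceq H(\pi)$ and $H_j\preceq H(\pi')$, and the kernels of both $H(\pi)$ and $H(\pi')$ lie in $\ker H_j$. By redundancy and rank faithfulness, $H_j$ has rank $d$. Neither of the other two matrices has rank above $d$. The three kernels therefore coincide.

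If $f=c^\top F$ and $T_\pi f=0$, then $c\in\ker H(\pi)=\ker H(\pi')$, so $T_{\pi'}f=0$. By (2), $T_1f=0$ almost surely on $E_j$. This holds for every cell, which proves (11) on $\mathcal F$.

Now suppose $Z$ has no atoms. Redundancy is trivial if $H(\pi)=0$. Otherwise, let $\sigma$ be the smallest positive eigenvalue of $H(\pi)$. Choose a finite partition with $P(Z\in E_j)\sup\|F\|^2<\sigma$ for each $j$. Then $0\preceq H_j\preceq H(\pi)$ and $\|H(\pi)-H_j\|_{\rm op}<\sigma$. By Weyl's inequality, the ranks agree.

**Part (iii).** The claim is trivial if $d=0$. Otherwise, let $\Gamma(\pi)$ be the sum of the principal minors of $H(\pi)$ of order $d$. Since $H(\pi)$ is positive semidefinite, $\Gamma(\pi)\ne0$ exactly when $\pi$ is rank faithful.

The map $\pi\mapsto v_\pi$ is affine and Lipschitz from $L^2(P_{Z,S})$ to $L^2(P_Z)$. So $\Gamma$ is continuous in $L^2$ and polynomial along lines. Continuity gives openness. On the segment from any $\pi$ to a rank faithful $\pi^*$, the polynomial $\Gamma$ has finitely many zeros, which gives density.

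Because $\operatorname{expit}$ is Lipschitz, the logistic families approximate $\pi^*$ in $L^2$. For all large $m$, therefore, $\Gamma$ is nonzero at some $\gamma\in\mathbb R^m$. It is real analytic in $\gamma$, since the $\xi_j$ are bounded. The zero set of a nonzero real analytic function on $\mathbb R^m$ is Lebesgue null. ∎

## D Proofs of Propositions 1 and 2

**Proposition 1.** Define

$$
\omega(t)=\sup\big\{|\mathbb E f(X^1)|:\ |f|\le1,\ \|\mathbb E_\pi[f(X)\varphi(Z)]\|\le t\big\}.
$$

If $\omega(0+)>0$, then (C) produces an $f$ with $\mathbb E[T_\pi f(Z)\varphi(Z)]=0$ and $\mathbb Ef(X^1)\ne0$. This contradicts (11).

For BOW's weights $w_k=\delta_k/\sum_j\delta_j$, the function $\sum_kw_kr_k$ is bounded by one. So (10) gives $|\psi-\theta|\le\omega(\|Bw\|)$. Finally, by convexity,

$$
\|Bw\|^2\le\sum_kw_k\|\beta_k\|^2=-a^2\sum_kw_k\log w_k-a^2\log\sum_j\delta_j\le a^2\log K+\min_k\|\beta_k\|^2.\qquad∎
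$$

**Proposition 2.** Backdoor residuals vanish when $A=0$ and have mean zero. The conditional independence therefore gives

$$
\beta_k=\sum_sP(S=s)\,d_k(s)\,g_s,\qquad \sum_sP(S=s,A=1)\,d_k(s)=0. \tag{16}
$$

*(i)* By the second identity, the $d_k$ lie in a linear subspace of dimension $m-1$. Any $m$ affinely independent ones have that subspace as their affine hull. So $\sum_kw_kd_k=0$ for some $w\in\mathcal W$, and the first identity gives $Bw=0$.

*(ii)* Choose $q$ with $\langle q,g_s\rangle=-1$ for all $s$. By (16) and (10), $\langle q,\beta_k\rangle=-\mathbb E[r_k(X^1)]=b_k$. This $q$ depends only on the vectors $g_s$. ∎

## E Details of the Examples

**Scenario 1.** Bayes' rule gives $h_1=3/4$, $h_2(0)=1/2$ and $h_2(1)=9/10$. Hence $\psi_1=3/4$ and $\psi_2=7/10$. Indexed by $U=0,1$, the vectors of Proposition 2 are $d_1=(-3/4,\,1/4)$ and $d_2=(-3/5,\,1/5)$. So $5d_2=4d_1$, and (16) gives $5\beta_2=4\beta_1$.

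**Scenario 2.** The three residuals are $r_1=A(Y-\psi_1)$ and $r_k=Y+\tau_k(1-A)-\psi_k$ for $k=2,3$. Because $\tau_2\ne\tau_3$, they form a basis of the mean-zero functions in $\operatorname{span}\{1,A,Y,AY\}$. The function

$$
f=A(Y-m_1)+(\gamma_1/\gamma_0)(1-A)(Y-m_0)
$$

lies in this span, and $\mathbb E[f\mid Z]=\gamma_1\mathbb E[U\mid Z]=0$. Thus $f=\sum_kw_kr_k$ for some $w$, and $Bw=0$. Setting $A=1$ and comparing coefficients gives $\sum_kw_k=1$ and $\sum_kw_k\psi_k=m_1=\theta$.

**Failure without redundancy.** In Scenario 1, let $Z$ be a fair coin, and let $\mathbb E[Y^1\mid U,C,Z]=U+cZ$ for a small $c\ne0$. The function $\ell(Z)=16Z-8$ satisfies $\mathbb E[\ell(Z)A\mid U,C]=1$ and $\mathbb E[\ell(Z)AZ]=5/2$.

Both residuals have mean zero, so the two diagnostics lie on one line through the origin. At $c=0$, we have $\mathbb E[\ell(Z) r_1]=-1/4$ and $5\beta_2=4\beta_1$, so the diagnostics are nonzero and distinct. This persists for small $c$. Hence some $w\in\mathcal W$ has $Bw=0$, and

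$$
0=\mathbb E\Big[\ell(Z)\sum_kw_kr_k\Big]=\frac12+\frac{5c}2-\sum_kw_k\psi_k.
$$

Since $\theta=1/2+c/2$, this combination has bias $2c$, so (3) fails.

Now take $\mathcal F=\operatorname{span}\{A,AC,AY\}$. The function $T_\pi r_1$ is nonzero with mean zero, while $T_\pi A$ has positive mean. So $H(\pi)$ has rank two, the maximum possible for a binary anchor. The mechanism is therefore rank faithful, and only redundancy fails.
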